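\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Replicability is Information:\\
An Optimal Equivalence between Privacy and Replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun et al.~\cite{BGH} proved that replicability, differential privacy, perfect
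generalization and bounded max-information are equivalent for statistical tasks,
up to a near-quadratic increase in sample size. We show that this increase is
governed by information. A $(1,\delta)$-private algorithm that uses $n$ samples and
reveals $I$ nats about them can be made $\rho$-replicable with $O(n(1+I)/\rho^2)$
samples, at constant confidence. In particular, when each distribution has at most
$M$ correct answers, $O(n\min\{n,\log M\}/\rho^2)$ samples suffice. Earlier general
reductions multiplied the sample size by $n$ or by the number of outputs.

We determine the worst-case cost of the reduction up to a constant factor, jointly
in $n$, $M$, $\rho$ and the privacy parameter $\eps$. The reduction tolerates any
$\delta$ bounded away from $1/n$ by a constant factor, and is impossible at
$\delta=1/n$. It is also nearly tight for every individual task: up to a logarithmic
factor, replicable sample complexity is the minimum of $n(1+I)$ over private
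algorithms. As applications, replicable estimation in any $d$-dimensional norm costs
at most $O(d)$ times as much as private estimation, and user-level privacy admits
savings linear in the number of examples per user, up to logarithmic factors in $M$
and $1/\delta$.
\end{abstract}

\section{Introduction}

A statistical finding is more credible if a second team, using its own data, arrives
at the same finding. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} turned this
expectation into a property of algorithms (see also~\cite{GKM}).

\begin{definition}
The \emph{agreement} of an $m$-sample algorithm $R$ on a distribution $D$ is
$\Pr[R(S;r)=R(S';r)]$, where $S,S'\sim D^m$ and the seed $r$ are independent. We call
$R$ \emph{$\rho$-replicable} if its agreement is at least $1-\rho$ on every $D$.
\end{definition}

Other forms of stability constrain only the distribution of the output. Write
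$P\approx_{\eps,\delta}Q$ if $P(O)\le e^\eps Q(O)+\delta$ and
$Q(O)\le e^\eps P(O)+\delta$ for all events $O$.

\paragraph{Differential privacy.} An algorithm $A$ is \emph{$(\eps,\delta)$-DP} if
$A(S)\approx_{\eps,\delta}A(S')$ whenever $S$ and $S'$ differ in one
entry~\cite{DMNS}.

\paragraph{Adaptive generalization.} An algorithm $A$ is
\emph{$(\beta,\eps,\delta)$-perfectly generalizing} if for each $D$ there is a
distribution $\mathrm{Sim}_D$ such that $A(S)\approx_{\eps,\delta}\mathrm{Sim}_D$ with
probability at least $1-\beta$ over $S\sim D^n$~\cite{CLNRW}. It has
\emph{$(\eps,\delta)$-max-information} if
$\Pr[(A(S),S)\in O]\le e^\eps\Pr[(A(S'),S)\in O]+\delta$ for all $D$ and $O$, where
$S,S'\sim D^n$ are independent~\cite{DFHPRR}.

\medskip
The main theorem of Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar and
Sorrell~\cite{BGH} says that a task with finitely many outputs that can be solved under
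one of these four constraints can be solved under all of them. One step of the
equivalence is expensive: leaving differential privacy turns $n$ samples into about
$n^2$. Bun et al.\ give tasks for which this is necessary, and a task for which it is
wasteful. They ask for a characterization of the problems on which their reduction is
tight~\cite[Section 1.4, Question 4]{BGH}.
\emph{What does the extra factor of $n$ pay for, and when can it be avoided?}

\subsection{Our Main Results}

\subsubsection{A Sharper Equivalence}

The extra factor pays for the information that the private algorithm reveals about its
sample. This can be as large as $n$, but it is never more than the length of the output.
For $\eps>0$ and $2\le M\le\infty$, let
\[
\Lambda(n,\eps,M)=\min\Big\{\,n(e^\eps+e^{-\eps}-2),\ \ \frac{e^\eps}{2+\eps}\ln M,\ \ M\Big\}.
\]
For $\eps\le1$ this is $\Theta(\min\{\eps^2n,\log M\})$.

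\begin{theorem}[DP $\to$ replicability; see Theorem~\ref{thm:main}]\label{thm:intro}
Let $\T$ be a statistical task with a countable output space, in which every
distribution has at most $M$ correct answers. Suppose an $(\eps,\delta)$-DP algorithm
$A$ solves $\T$ with $n$ samples and failure probability $\beta$, where
$n\delta+\beta\le0.99$. Then for every $\rho\in(0,1)$, some $\rho$-replicable algorithm
solves $\T$ with failure probability $O(\beta)$ using
\[
O\Big(n\,\big(1+\Lambda(n,\eps,M)\big)\big(\rho^{-2}+\log(1/\beta)\big)\Big)
\]
samples. The quantity $\ln M$ in $\Lambda$ may be replaced by $\sup_D I(S;A(S))$.
\end{theorem}

The constant $0.99$ can be any constant below $1$. If $M$ bounds the size of the whole
output space and $\delta\le\rho/(8n)$, a variant preserves the output distribution
exactly and has no dependence on $\beta$ (Corollary~\ref{cor:exact}).
Table~\ref{tab} compares the bounds with earlier ones. For constant $\eps$ the gain is
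polynomial whenever $\log M\le n^{1-\Omega(1)}$. When $\log M\ge n$ and nothing is known
about the information, the quadratic term must remain, and the gain at constant $\eps$
is in $\rho$ and $\delta$ only.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Conversion from $(\eps,\delta)$-DP & Bun et al.~\cite{BGH} & This paper\\
\midrule
to $\rho$-replicability, $\eps=1$ & $n^2\log(1/\rho)/\rho^2$ & $n\min\{n,\log M\}/\rho^2$\\
to $\rho$-replicability, $\eps\ge1$ & $e^{2\eps}n^2\log(1/\rho)/\rho^2$
  & $n\min\{e^\eps n,\ \frac{e^\eps}{\eps}\log M,\ M\}/\rho^2$\\
to perfect generalization, $\eps=1$ & $n^2$ & $n\min\{n,\log M\}$\\
to max-information, $\eps=1$ & $n^2$ & $n\min\{n,\log M\}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes up to constants, for a small constant failure probability. The
last two rows omit factors that depend only on the parameters of the target notion.}
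\label{tab}
\end{table}

Theorem~\ref{thm:intro} has the following consequences.

\paragraph{A characterization for every task.} Assign to a private algorithm the cost
$n(1+I)$, where $n$ is its sample size and $I$ is its information. The replicable sample
complexity of a task equals the least cost of a private algorithm for it, up to one
logarithmic factor (Theorem~\ref{thm:char}). So the quadratic reduction is essentially
tight precisely when every private algorithm, whatever its sample size, has cost about
the square of the private sample complexity or more. This answers the question
of~\cite{BGH} in information-theoretic terms.

\paragraph{Estimation in $d$ dimensions.} Any private $n$-sample estimator of a parameter
in $\mathbb{R}^d$, in any norm, yields a replicable estimator with twice the error and
$O(nd/\rho^2)$ samples (Corollary~\ref{cor:norm}).

\paragraph{User-level privacy.} If each user holds $s$ examples, about $1+n\log(M)/s$ users
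suffice, ignoring the privacy parameters (Corollary~\ref{cor:user}). The general
conversion of Ghazi et al.~\cite{GKK} needs about $1+n/\sqrt s$.

\subsubsection{Matching Separations}

Each of the three terms of $\Lambda$ is needed, and so is the condition on $\delta$.

\begin{theorem}[Optimality]\label{thm:lower}
For every $\beta\in(0,1)$ there is $c>0$ such that the following holds for all integers
$n\ge1$ and $M\ge2$, and all $0<\rho\le1/100$.
\begin{enumerate}
\item If $n\min\{\eps^2,1\}\ge1/c$, some task with at most $M$ outputs has an $n$-sample
$(\eps,0)$-DP algorithm with failure probability $\beta$, while every $\rho$-replicable
algorithm with failure probability $1/20$ needs at least
$c\,n\Lambda(n,\eps,M)/\rho^2$ samples.
\item Some task with at most $M$ outputs has an $n$-sample $(0,1/n)$-DP algorithm with
failure probability $\beta$, while every $\rho$-replicable algorithm with failure
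probability $1/20$ needs at least $cM/\rho^2$ samples.
\end{enumerate}
\end{theorem}

Part 2 also shows that the logarithm in Theorem~\ref{thm:intro} is due to privacy.
Without it, the overhead can be exponential in the length of the output.

\subsection{Overview of the Proofs}

\paragraph{From privacy to replicability.} As in~\cite{BGH}, we run $A$ on a random $1/k$
fraction of a larger sample and apply correlated sampling. The earlier analysis tracks
how subsampling shrinks $\eps$. We track how it shrinks information.

Arrange the data in $n$ rows of $k$ entries, choose one entry from each row, and reveal
the rows in turn. The conditional output distribution is a martingale. Each step is an
average of $k$ independent terms, so its expected $\chi^2$-size is $1/k$ times that of a
single term. In general $\chi^2$-divergence can be exponentially larger than
KL-divergence. Privacy bounds the likelihood ratios within \emph{one} step, and this
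makes the two comparable. The KL-divergences of the single terms add up to at most $I$
by the chain rule. So for $\delta=0$ and $\eps\le1$, the subsampled algorithm reveals
only $O(I/k)$ nats, and Pinsker's inequality applies. For $\delta>0$ we replace entropy
by a bounded convex potential, which charges exactly $\delta$ per row for the non-private
part.

\paragraph{From replicability back to privacy.} We run the replicable algorithm on several
blocks of data and give each pair (seed, output) a weight that grows exponentially with
the frequency of that output. A pair gets positive weight only when its output wins a
majority. This keeps the information constant.

\paragraph{Lower bounds.} For a fixed seed, a replicable algorithm divides most of the
parameter space into regions with a dominant output. A fingerprinting identity shows that
the output probabilities must vary substantially between these regions. Replicability
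confines the variation to a set of measure $O(\rho)$, and Fisher information limits its
rate to order $\sqrt m$.

\subsection{Further Discussion of Related Work}

The reduction in~\cite[Corollary 3.18]{BGH} goes through the max-information bound of
Rogers, Roth, Smith and Thakkar~\cite{RRST}, and needs $\delta$ polynomially smaller than
$1/n$. Ghazi et al.~\cite[Theorem 13]{GKK} show that, for small parameters,
$(\eps,\delta)$-DP implies
$(\beta,O(\eps\sqrt{n\log(1/\beta\delta)}),O(n\delta))$-sample perfect generalization. With
subsampling and correlated sampling, this already allows $\delta\le c\rho/n$ for a small
constant $c$, at a cost of $\widetilde O(n^2/\rho^2)$ samples. Kalavasis et
al.~\cite{KKMV} relate total variation stability to replicability on countable domains,
and Banihashem et al.~\cite{BBEGH} use the equivalence to compose replicable algorithms.
None of these works lowers the quadratic overhead. An overhead linear in the number of
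outputs follows for any algorithm from Hoeffding's treatment of
U-statistics~\cite{Hoe}; compare Blanc~\cite{Bla}. This is the third term of $\Lambda$.
The second term is our main contribution.

Closest in spirit is the work of Feldman, Lyu and Talwar~\cite{FLT}. They show that a
replicable algorithm gives an algorithm with constant information on twice as many
samples, and derive replicability lower bounds from memorization lower bounds.
Theorem~\ref{thm:intro} is a converse for private algorithms. The constant-information
half of our characterization is a private version of their observation, built on the
reductions from replicability in~\cite{GKM,BGH}.

Lower bounds of the form $n\log(M)/\rho^2$ at constant $\eps$ are known for specific
problems, including mean estimation (Hopkins et al.~\cite{HIKLY}) and realizable learning
(Zhang~\cite{Zha}). Theorem~\ref{thm:lower} supplies the joint dependence on all the
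parameters. Its proof combines the isoperimetric viewpoint of~\cite{HIKLY} with the
Beta-prior fingerprinting identity of Steinke and Ullman~\cite{SU}. In the upper bound,
the array is a $k$-column version of the supersample of Steinke and
Zakynthinou~\cite{SZ}, and revealing a private algorithm's input step by step
follows~\cite{RRST}.

All our results concern sample complexity. Under standard cryptographic assumptions, no
general reduction from privacy to replicability runs in polynomial
time~\cite[Section 4]{BGH}.

\subsection{Open Problems}
\begin{enumerate}
\item Do $\widetilde O(1+n/s+\sqrt{n\log(M)/s})$ users with $s$ examples each always suffice
for user-level privacy? This would improve on Corollary~\ref{cor:user}.
\item How does the optimal overhead depend on $M$ if $A$ is only R\'enyi differentially
private of a fixed order?
\end{enumerate}

\section{Preliminaries}

The data domain $\X$ is any measurable space and the output space $\Y$ is countable.
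Algorithms are jointly measurable in their sample and seed. Information is measured in
nats, $t_+=\max\{t,0\}$, and $\|\cdot\|_1$ is the $\ell_1$ norm. We use
$\dtv(P,Q)=\sum_y(P(y)-Q(y))_+$.

\subsection{Tasks and Information}

\begin{definition}[\cite{BGH}]
A \emph{statistical task} $\T$ is a collection of pairs $(D,G_D)$, with $D$ a distribution
on $\X$ and $G_D\subseteq\Y$ its set of correct answers. An $n$-sample algorithm $A$
\emph{solves $\T$ with failure probability $\beta$} if
$\Pr_{S\sim D^n}[A(S)\notin G_D]\le\beta$ for each pair.
\end{definition}

Correctness is required only for distributions in $\T$. Privacy is required for all
datasets, and replicability for all distributions.

Only the information in correct answers will matter. For $G\subseteq\Y$, let $A_G$ run $A$
and replace any output outside $G$ by a new symbol $\bot$. This preserves privacy. Define
\[
I_\T(A)=\sup_{(D,G_D)\in\T}I(S;A_{G_D}(S)),\qquad S\sim D^n .
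\]
If $|G_D|\le M$ throughout $\T$, then data processing and the entropy bound give
\begin{equation}\label{eq:IT}
I_\T(A)\le\min\Big\{\sup_DI(S;A(S)),\ \ln(M+1)\Big\}.
\end{equation}

\subsection{Correlated Sampling}

\begin{lemma}[{\cite[Proposition 5]{AS}}]\label{lem:cs}
Let $r=(r_y)_{y\in\Y}$ be independent standard exponential variables, and let
$\CS(Q;r)=\arg\min_y r_y/Q(y)$. For all distributions $P,Q$ on $\Y$, we have
$\CS(Q;r)\sim Q$ and
\[
\Pr_r[\CS(P;r)=\CS(Q;r)]\ge\frac{1-\dtv(P,Q)}{1+\dtv(P,Q)}.
\]
\end{lemma}

The next lemma is the argument of~\cite[Theorem 3.17]{BGH}, in a form that is useful for
all distances below $1$.

\begin{lemma}\label{lem:agree}
Let $Q_S$ be a distribution on $\Y$ that depends on $S\sim D^m$. Suppose
$\E\,\dtv(Q_S,P)\le t\le1$ for some fixed $P$. Then $R(S;r)=\CS(Q_S;r)$ has agreement at
least $\big(\frac{1-t}{1+t}\big)^2\ge1-4t$ on $D$.
\end{lemma}
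\begin{proof}
Let $a_r=\Pr_S[R(S;r)=\CS(P;r)]$. The function $(1-t)/(1+t)$ is convex and decreasing, so
Lemma~\ref{lem:cs} gives $\E a_r\ge(1-t)/(1+t)$. The agreement is at least
$\E a_r^2\ge(\E a_r)^2$.
\end{proof}

\subsection{Concentration}

McDiarmid's inequality states that if $F$ is a function of $\ell$ independent variables,
each of which can change it by at most $c$, then
$\Pr[F\le\E F-t]\le e^{-2t^2/(\ell c^2)}$. We also use the following consequence of the
Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}. If $f$ is the empirical distribution
of $\ell$ independent draws from a distribution $p$ on $\Y$, then
\begin{equation}\label{eq:dkw}
\Pr\big[\sup_y|f(y)-p(y)|>t\big]\le2e^{-\ell t^2/2}.
\end{equation}
Indeed, after enumerating $\Y$, each point mass is a difference of two values of the
distribution function.

\section{Equating Stability: Reductions with Optimal Overhead}

\subsection{Differential Privacy Implies Total Variation Stability}

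Given $A:\X^n\to\Y$ and an integer $k\ge1$, define $A^{[k]}$ as follows.
\begin{quote}
\textbf{Algorithm $A^{[k]}$.} The input is an array $Z=(z_{ij})\in\X^{n\times k}$. Draw
$u\in[k]^n$ uniformly at random and return $A(z_{1u_1},\dots,z_{nu_n})$.
\end{quote}
Let $Q_Z$ be its output distribution on $Z$. On i.i.d.\ data, $A^{[k]}$ and $A$ have the
same overall output distribution. The following theorem is the core of the paper.

\begin{theorem}[Subsampling divides information]\label{thm:core}
Let $A$ be $(\eps,\delta)$-DP with $\eps>0$. Fix $D$, let $P$ be the distribution of $A(S)$
for $S\sim D^n$, and put
\[
V_D(A)=\min\Big\{n(e^\eps+e^{-\eps}-2+\delta),\ \ \frac{4e^\eps}{2+\eps}\,I(S;A(S)),\ \ |\Y|\Big\}.
\]
If the entries of $Z$ are i.i.d.\ from $D$, then
\[
\E\,\dtv(Q_Z,P)\le n\delta+2\sqrt{V_D(A)/k}.
\]
\end{theorem}

We need two lemmas. The first concerns a single private input. After removing mass
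$\delta$, its $\chi^2$-divergence is controlled by its KL-divergence.

\begin{lemma}\label{lem:local}
Let $(\kappa^x)_{x\in\X}$ be distributions on $\Y$ with
$\kappa^x\approx_{\eps,\delta}\kappa^{x'}$ for all $x,x'$. For $x\sim D$, put
\[
\mu=\E_x\kappa^x,\qquad
\tilde\kappa^x(y)=\min\{\kappa^x(y),e^\eps\mu(y)\},\qquad
v=\E_x\sum_{y:\mu(y)>0}\frac{(\tilde\kappa^x(y)-\mu(y))^2}{\mu(y)}.
\]
Then
\begin{enumerate}
\item[(a)] $\|\kappa^x-\tilde\kappa^x\|_1\le\delta$ for every $x$;
\item[(b)] $v\le e^\eps+e^{-\eps}-2+\delta$;
\item[(c)] $v\le\frac{4e^\eps}{2+\eps}\,\E_x\KL(\kappa^x\|\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=e^\eps$. Averaging over $x'$ gives $\kappa^x\approx_{\eps,\delta}\mu$, that is,
\begin{equation}\label{eq:hockey}
\sum_y(\kappa^x(y)-K\mu(y))_+\le\delta,\qquad \sum_y(\mu(y)-K\kappa^x(y))_+\le\delta.
\end{equation}
The first inequality is (a). Now draw $y\sim\mu$ independently of $x$, and let
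$L=\kappa^x(y)/\mu(y)$ and $T=\min\{L,K\}$. Then $\E L=1$ and $v=\E(T-1)^2$.

For (b), use the identity
\[
(T-1)^2=(K+K^{-1}-2)\,T+(K-T)(K^{-1}-T).
\]
The last product is nonpositive if $T\ge K^{-1}$, and is at most $1-KL$ otherwise. We have
$\E T\le1$, and $\E(1-KL)_+\le\delta$ by \eqref{eq:hockey}. This proves (b).

For (c), let $g(t)=t\ln t-t+1$, so that $\E g(L)=\E_x\KL(\kappa^x\|\mu)$. Since $g$
increases on $[1,\infty)$, we have $g(T)\le g(L)$. By Taylor's formula,
\[
g(t)=(t-1)^2\int_0^1\frac{1-s}{1+s(t-1)}\,ds,
\]
and the integral decreases in $t$. Hence $(T-1)^2\le g(L)\,(K-1)^2/g(K)$. The inequality
$\tanh(\eps/2)\le\eps/2$ is equivalent to $e^{-\eps}\ge(2-\eps)/(2+\eps)$, so
\[
\frac{(K-1)^2}{g(K)}=\frac{e^\eps(1-e^{-\eps})^2}{\eps-1+e^{-\eps}}
\le e^\eps\cdot\frac{4\eps^2/(2+\eps)^2}{\eps^2/(2+\eps)}=\frac{4e^\eps}{2+\eps}.
\]
Taking expectations proves (c).
\end{proof}

The second lemma provides our potential, a smoothed version of $(1-t)_+$.

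\begin{lemma}\label{lem:psi}
For $\sigma\in(0,1]$ there is a differentiable, nonincreasing, $1$-Lipschitz function
$\psi:\mathbb{R}\to\mathbb{R}$ with $\psi(t)\ge(1-t)_+$ and $\psi(1)=\sigma/4$, such that
\[
\psi(t+u)\le\psi(t)+\psi'(t)u+\frac{u^2}{\sigma t}\qquad\text{for all }t>0,\ u\in\mathbb{R}.
\]
\end{lemma}
\begin{proof}
Let $\psi(t)=(1+\sigma-t)^2/(4\sigma)$ if $|t-1|\le\sigma$, and $\psi(t)=(1-t)_+$ otherwise.
This is a convex $C^1$ function, and only the last property needs proof. The derivative is
$1/(2\sigma)$-Lipschitz, so the Taylor remainder is at most $u^2/(4\sigma)$. This settles
$t\le4$. If $t>4$, then $\psi(t)=\psi'(t)=0$. Since $\psi(2)=0$,
\[
\psi(t+u)\le(2-t-u)_+\le(|u|-t/2)_+\le u^2/(2t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $V$ be the minimum of the first two terms of $V_D(A)$. Steps 1--3 prove the bound with
$V$, and Step 4 handles the third term.

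\paragraph{Step 1: Revealing the rows.} Let $p(x_1,\dots,x_i)$ be the output distribution
of $A$ when its first $i$ inputs are $x_1,\dots,x_i$ and the others are fresh draws from
$D$. With $u$ uniform in $[k]^n$, define
\[
\mu_i=\E_u\,p(z_{1u_1},\dots,z_{iu_i}),\qquad
\kappa_i^x=\E_u\,p(z_{1u_1},\dots,z_{i-1,u_{i-1}},x).
\]
The family $(\kappa_i^x)_x$ is determined by the first $i-1$ rows, and
\[
\mu_0=P,\qquad \mu_n=Q_Z,\qquad \mu_{i-1}=\E_{x\sim D}\,\kappa_i^x,\qquad
\mu_i=\frac1k\sum_{j=1}^k\kappa_i^{z_{ij}}.
\]
The relation $\approx_{\eps,\delta}$ is preserved by mixing both sides with the same
weights. So $\kappa_i^x\approx_{\eps,\delta}\kappa_i^{x'}$, and Lemma~\ref{lem:local}
applies to this family. Call the resulting objects $\tilde\kappa_i^x$ and $v_i$.

\paragraph{Step 2: The total variance is at most $V$.} For each fixed $u$, the selected
entries are i.i.d.\ from $D$. Writing $S=(X_1,\dots,X_n)$, joint convexity of KL-divergence
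gives
\[
\E_{Z,x}\KL(\kappa_i^x\|\mu_{i-1})
\le\E\,\KL\big(p(X_1,\dots,X_i)\,\|\,p(X_1,\dots,X_{i-1})\big)
=I(X_i;A(S)\mid X_1,\dots,X_{i-1}).
\]
The right-hand sides sum to $I(S;A(S))$. By Lemma~\ref{lem:local}(b) and (c),
\begin{equation}\label{eq:sumv}
\sum_{i=1}^n\E v_i\le V.
\end{equation}

\paragraph{Step 3: The potential grows slowly.} Take $\psi$ from Lemma~\ref{lem:psi} and
set
\[
\Phi(\mu)=\sum_{y:P(y)>0}P(y)\,\psi\big(\mu(y)/P(y)\big).
\]
Then $\Phi(\mu_0)=\sigma/4$ and $\Phi(\mu_n)\ge\dtv(Q_Z,P)$. Condition on the first $i-1$
rows, and define
\[
\Delta=\frac1k\sum_{j=1}^k\tilde\kappa_i^{z_{ij}}-\E_x\tilde\kappa_i^x,\qquad
\xi=\E_x(\kappa_i^x-\tilde\kappa_i^x).
\]
Coordinatewise, $\xi\ge0$ and $\mu_i\ge\mu_{i-1}+\Delta-\xi$. Also $\|\xi\|_1\le\delta$ by
Lemma~\ref{lem:local}(a). The entries of row $i$ are independent, so
\[
\E\Delta(y)=0,\qquad
\E\Delta(y)^2=\frac1k\mathrm{Var}_x\,\tilde\kappa_i^x(y)
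\le\frac1k\,\E_x\big(\tilde\kappa_i^x(y)-\mu_{i-1}(y)\big)^2.
\]
If $\mu_{i-1}(y)=0$, then $\mu_i(y)=0$ almost surely, and the term of $\Phi$ at $y$ does not
change. At every other $y$ with $P(y)>0$, Lemma~\ref{lem:psi} gives, omitting the argument
$y$,
\[
P\psi\Big(\frac{\mu_i}{P}\Big)
\le P\psi\Big(\frac{\mu_{i-1}+\Delta}{P}\Big)+\xi
\le P\psi\Big(\frac{\mu_{i-1}}{P}\Big)+\psi'\Big(\frac{\mu_{i-1}}{P}\Big)\Delta
+\frac{\Delta^2}{\sigma\mu_{i-1}}+\xi.
\]
Take the expectation over row $i$ and sum over $y$. The conditional expectation of
$\Phi(\mu_i)$ is then at most $\Phi(\mu_{i-1})+v_i/(\sigma k)+\delta$. Summing over $i$ and
using \eqref{eq:sumv},
\[
\E\,\dtv(Q_Z,P)\le\frac\sigma4+\frac V{\sigma k}+n\delta.
\]
If $0<V\le k$, choose $\sigma=\sqrt{V/k}$. If $V=0$, let $\sigma\to0$. If $V>k$, the claimed
bound is trivial.

\paragraph{Step 4: Few outputs.} Identify $[k]$ with $\mathbb{Z}/k$. For fixed $u$, the $k$
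index vectors $u+(j,\dots,j)$ select disjoint, hence independent, samples. The average of
the probabilities that $A$ outputs $y$ on these samples has mean $P(y)$ and variance at
most $P(y)/k$. Its average over $u$ is $Q_Z(y)$, so $\mathrm{Var}\,Q_Z(y)\le P(y)/k$ by
Jensen's inequality. Therefore
$\E\,\dtv(Q_Z,P)\le\frac12\sum_y\sqrt{P(y)/k}\le\frac12\sqrt{|\Y|/k}$.
\end{proof}

This already gives a reduction that preserves accuracy for all tasks at once.

\begin{corollary}\label{cor:exact}
Let $\rho\in(0,1)$, let $A$ be an $n$-sample $(\eps,\delta)$-DP algorithm with
$\delta\le\rho/(8n)$, and let $V=\sup_DV_D(A)$. There is a $\rho$-replicable algorithm on
at most $n(1+256V/\rho^2)$ samples that, on i.i.d.\ data from any distribution, has the
same output distribution as $A$.
\end{corollary}
\begin{proof}
Take $k=\max\{1,\lceil256V/\rho^2\rceil\}$ and output $\CS(Q_Z;r)$. By
Theorem~\ref{thm:core}, Lemma~\ref{lem:agree} applies with $t=\rho/4$.
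\end{proof}

\subsection{Weak Agreement Implies Replicability}

To handle $\delta$ near $1/n$, and to count only correct answers, we must start from an
algorithm whose agreement is a small constant, and only on the distributions in the task.
Amplification at cost $\widetilde O(1/\rho^2)$ goes back to~\cite{ILPS}. The version we need
weights each output by its collision probability; compare the agreement test
of~\cite{FLT}.

The following notation is also used in Section~\ref{sec:back}. Given an $m$-sample algorithm
$R$, a distribution $D$, and independent blocks $S_1,\dots,S_\ell\sim D^m$, let
\begin{equation}\label{eq:freq}
f_r(y)=\frac1\ell\sum_{j=1}^\ell\one[R(S_j;r)=y],\qquad
p_r(y)=\Pr_{S\sim D^m}[R(S;r)=y].
\end{equation}
We also fix an arbitrary default output $y_0\in\Y$.

\begin{lemma}\label{lem:amp}
Let $R$ be an $m$-sample algorithm, $\zeta\in(0,1]$ and $\ell\ge1$. There is a
$32/(\zeta\sqrt\ell)$-replicable algorithm $R'$ on $\ell m$ samples such that, whenever $R$
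has agreement at least $\zeta$ on $D$, every $O\subseteq\Y$ satisfies
\[
\Pr_D[R'\in O]\le\frac2\zeta\Pr_D[R\in O]+e^{-\ell\zeta^2/8}.
\]
\end{lemma}
\begin{proof}
Let $W(y)=\E_rf_r(y)^2$ and $U(y)=\E_rp_r(y)^2$. Obtain $W^+$ from $W$ by adding
$(\zeta/2-\|W\|_1)_+$ at $y_0$, and define $U^+$ in the same way. Both have mass at least
$\zeta/2$. The algorithm $R'$ applies correlated sampling to $W^+/\|W^+\|_1$.

For any $D$, $r$ and $y$, abbreviating $f=f_r(y)$ and $p=p_r(y)$,
\[
\E|f^2-p^2|\le\E(f-p)^2+2p\,\E|f-p|\le\frac p\ell+\frac p{\sqrt\ell}.
\]
Hence $\E\|W-U\|_1\le2/\sqrt\ell$. By the triangle inequality,
\[
\dtv\Big(\frac{W^+}{\|W^+\|_1},\frac{U^+}{\|U^+\|_1}\Big)
\le\frac{\|W^+-U^+\|_1}{\|U^+\|_1}\le\frac4\zeta\|W-U\|_1.
\]
Lemma~\ref{lem:agree} now gives the replicability claim.

The agreement of $R$ on $D$ is $\|U\|_1$. If it is at least $\zeta$, then
$\E\|W\|_1\ge\zeta$ by Jensen's inequality. One block changes $\|W\|_1$ by at most $2/\ell$,
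so $\Pr[\|W\|_1<\zeta/2]\le e^{-\ell\zeta^2/8}$. Outside this event, $R'$ lands in $O$ with
conditional probability at most $2W(O)/\zeta$. Finally $f^2\le f$ gives
$\E W(O)\le\Pr_D[R\in O]$.
\end{proof}

\subsection{Differential Privacy Implies Replicability}

\begin{theorem}[DP $\to$ replicability]\label{thm:main}
Let $\T$ have at most $M$ correct answers per distribution. Let $A$ be $(\eps,\delta)$-DP
and solve $\T$ with $n$ samples and failure probability $\beta>0$, where
$n\delta+\beta\le1-\gamma$ for some $\gamma>0$. Put
\[
V=\min\Big\{n(e^\eps+e^{-\eps}-2+\delta),\ \ \frac{4e^\eps}{2+\eps}\,I_\T(A),\ \ M+1\Big\}.
\]
For every $\rho\in(0,1)$, some $\rho$-replicable algorithm solves $\T$ with failure
probability $33\beta/\gamma^2$ using
\[
O\big(\gamma^{-6}\,n\,(1+V)\,(\rho^{-2}+\log(1/\beta))\big)
\]
samples. If $n\delta+\beta\le1/50$, the failure probability can be taken to be $3\beta$.
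\end{theorem}
\begin{proof}
Let $k=\max\{1,\lceil16V/\gamma^2\rceil\}$ and $R(Z;r)=\CS(Q_Z;r)$. Fix $(D,G)\in\T$, and let
$P$ be the output distribution of $A$ on $D^n$. Let $P^G$ and $Q_Z^G$ be obtained from $P$
and $Q_Z$ by merging all outputs outside $G$ into $\bot$. These are exactly the
distributions that Theorem~\ref{thm:core} considers for the algorithm $A_G$, and
$V_D(A_G)\le V$. (The set $G$ is used only in the analysis.) Moreover,
\[
\dtv(Q_Z,P)=\sum_y(P(y)-Q_Z(y))_+\le P(\Y\setminus G)+\dtv(Q_Z^G,P^G).
\]
It follows that
\begin{equation}\label{eq:weak}
\E\,\dtv(Q_Z,P)\le\beta+n\delta+2\sqrt{V/k}\le1-\gamma/2.
\end{equation}
By Lemma~\ref{lem:agree}, $R$ has agreement at least $\zeta=\gamma^2/16$ on $D$. Its output
distribution is $P$, so it fails with probability at most $\beta$.

Apply Lemma~\ref{lem:amp} with
$\ell=\lceil\zeta^{-2}\max\{1024\rho^{-2},\,8\ln(2/\beta)\}\rceil$. The resulting algorithm is
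$\rho$-replicable on all distributions and uses $nk\ell$ samples. On $\T$ it fails with
probability at most $2\beta/\zeta+\beta/2\le33\beta/\gamma^2$.

If $n\delta+\beta\le1/50$, take $k=\max\{1,\lceil10^4V\rceil\}$ instead. The middle
expression in \eqref{eq:weak} is then at most $1/25$, so we may use
$\zeta=4/5<(24/26)^2$.
\end{proof}

By \eqref{eq:IT}, $n\delta\le1$ and $\ln(M+1)\le2\ln M$, we have
$V\le1+8\Lambda(n,\eps,M)$. The same holds with $\sup_DI(S;A(S))$ in place of $\ln M$. This
proves Theorem~\ref{thm:intro}.

\subsection{Replicability Implies Privacy and Generalization with Constant Information}
\label{sec:back}

Replicability is known to imply privacy and perfect generalization
(\cite{GKM}; \cite[Theorems 3.1 and 3.19]{BGH}). For the characterization we also need to
control information, so we give a variant that does all three.

\begin{theorem}\label{thm:back}
Let $R$ be $0.01$-replicable and solve $\T$ with $m$ samples and failure probability
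$\beta$. Let $\eps\in(0,1]$, $\delta\in(0,1/2]$, $\lambda=4\ln(6/\delta^2)$ and
$\ell\ge6\lambda/\eps$. There is an algorithm $B$ on $\ell$ blocks of $m$ samples such that:
\begin{enumerate}
\item $B$ is $(\eps,\delta)$-DP, even with respect to replacing a whole block.
\item If $\ell\ge4\lambda^3/\eps^2$, then $B$ is $(\delta,\eps,\delta)$-perfectly
generalizing and has $(2\eps,6\delta)$-max-information.
\item $B$ solves $\T$ with failure probability $4\beta+3\delta$.
\item $I(S;B(S))\le9$ for $S\sim D^{\ell m}$, for every $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau=\delta^2/6=e^{-\lambda/4}$ and
\[
\omega(t)=\min\big\{1,\max\{\tau,e^{\lambda(t-3/4)}\}\big\}-\tau.
\]
Thus $\omega=0$ on $[0,1/2]$, $\omega=1-\tau$ on $[3/4,1]$, and $\ln(\omega+\tau)$ is
$\lambda$-Lipschitz. With the notation \eqref{eq:freq}, define weights on $\Y\cup\{\bot\}$ by
\[
W(y)=\E_r\,\omega(f_r(y)),\qquad W(\bot)=\delta.
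\]
The algorithm $B$ samples from $W/\|W\|_1$, and outputs $y_0$ in place of $\bot$. For each
$r$, at most one $y$ has $\omega(f_r(y))>0$.

\paragraph{Step 1: Close frequencies give close outputs.} Let $W$ and $W'$ be the weights
built from any two families of distributions $(f_r)$ and $(f'_r)$. Suppose
$\sup_y|f_r(y)-f'_r(y)|\le\eps/(2\lambda)$ outside a set of seeds of probability at most
$\tau$. Outside that set,
\[
\omega(f_r(y))\le e^{\eps/2}\omega(f'_r(y))+\tau\,\one[f_r(y)>1/2].
\]
So $W(O)\le e^{\eps/2}W'(O)+2\tau$ for all $O\subseteq\Y\cup\{\bot\}$. By symmetry and
$\|W\|_1\ge\delta$, we also have $\|W'\|_1/\|W\|_1\le e^{\eps/2}+2\tau/\delta$. Therefore
\[
\frac{W(O)}{\|W\|_1}
\le e^\eps\frac{W'(O)}{\|W'\|_1}+(e^{1/2}+1)\frac{2\tau}\delta
\le e^\eps\frac{W'(O)}{\|W'\|_1}+\delta,
\]
and likewise with $W$ and $W'$ exchanged.

\paragraph{Step 2: Privacy and generalization.} Replacing a block changes every frequency by
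at most $1/\ell\le\eps/(2\lambda)$. So Step 1 gives part 1.

If $\ell\ge4\lambda^3/\eps^2$, then for each $r$, \eqref{eq:dkw} shows that
$\sup_y|f_r(y)-p_r(y)|>\eps/(2\lambda)$ has probability at most
$2e^{-\lambda/2}=2\tau^2\le\tau\delta$. By Markov's inequality, with probability at least
$1-\delta$ over the data, this event occurs for at most a $\tau$ fraction of seeds. Step 1
with $f'_r=p_r$ gives perfect generalization.

Consequently, for independent $S$ and $S'$, with probability at least $1-2\delta$ all sets
$O'\subseteq\Y$ satisfy
$\Pr[B(S)\in O']\le e^{2\eps}\Pr[B(S')\in O']+(1+e)\delta$. Taking
$O'=\{y:(y,S)\in O\}$ and averaging gives the max-information bound.

\paragraph{Step 3: Accuracy.} Replicability says $\E_r[1-\sum_yp_r(y)^2]\le0.01$. So at least
a $0.9$ fraction of seeds have an output $y_r$ with $p_r(y_r)\ge0.9$. For each such seed,
$\Pr[f_r(y_r)<3/4]\le e^{-0.045\ell}\le\tau$. By Markov's inequality, except with
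probability $\tau/0.3\le\delta^2$ over the data, at least a $0.6$ fraction of seeds have an
output of frequency at least $3/4$. As $0.6(1-\tau)\ge1/2$,
\begin{equation}\label{eq:mass}
\Pr[\|W\|_1<1/2]\le\delta^2 .
\end{equation}
Since $\omega(t)\le2t$, we have $\E W(\Y\setminus G_D)\le2\beta$ for $(D,G_D)\in\T$. The
failure probability is thus at most $\delta^2+2(2\beta+\delta)\le4\beta+3\delta$.

\paragraph{Step 4: Information.} The output of $B$ is a function of the following richer
output. It equals $\bot$ with probability $\delta/\|W\|_1$. Otherwise it is a pair $(r,y)$,
with density $\omega(f_r(y))/\|W\|_1$ against the product of the seed distribution and
counting measure. Call its distribution $\nu_S$. Let $\nu$ give mass $1/2$ to $\bot$ and
density $p_r(y)/2$ to $(r,y)$. Since $\nu$ does not depend on $S$, we have
$I(S;B(S))\le\E\,\KL(\nu_S\|\nu)$. Using $\omega\le1$ and $\delta\le1$,
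\[
\KL(\nu_S\|\nu)\le\ln\frac2{\|W\|_1}+\frac H{\|W\|_1}\le\frac{2+H}{\|W\|_1},
\quad\text{where}\quad
H=\E_r\sum_y\one[f_r(y)>\tfrac12]\ln\frac1{p_r(y)}.
\]
If $f_r(y)>1/2$, at least $\ell(\ell-1)/4$ ordered pairs of distinct blocks both produce $y$.
By Markov's inequality this has probability at most $4p_r(y)^2$. The sum defining $H$ has
at most one nonzero term, and $p\ln^2(1/p)\le1$ on $[0,1]$. So Jensen's inequality gives
\[
\E H^2\le\E_r\sum_y4p_r(y)^2\ln^2\frac1{p_r(y)}\le4.
\]
By \eqref{eq:mass} and $\|W\|_1\ge\delta$, we have $\E\|W\|_1^{-2}\le5$. Cauchy--Schwarz now
gives $I(S;B(S))\le4\sqrt5<9$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:back} together give the last two rows of
Table~\ref{tab}. As in~\cite{BGH}, the remaining implications cost no samples. Perfect
generalization gives $\E\,\dtv(A(S),\mathrm{Sim}_D)\le\beta+e^\eps-1+\delta$, and bounded
max-information gives $\E\,\dtv(A(S),P)\le e^\eps-1+\delta$, so Lemma~\ref{lem:agree} applies
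in both cases.

\subsection{Characterizing Replicable Sample Complexity}

Let $\Rep_\beta(\T)$ be the least $m\ge1$ for which a $0.01$-replicable $m$-sample algorithm
solves $\T$ with failure probability $\beta$. Let $\Cost_\beta(\T)$ be the infimum of
$n(1+I_\T(A))$ over all $n\ge1$ and all $n$-sample $(1,\frac1{2n})$-DP algorithms $A$ that
solve $\T$ with failure probability $\beta$.

\begin{theorem}\label{thm:char}
There is an absolute constant $C$ such that, for every task $\T$ and every
$\beta\in(0,1/4]$,
\[
\Rep_{C\beta}(\T)\le C\,\Cost_\beta(\T)\ln\frac1\beta,\qquad
\Cost_{7\beta}(\T)\le C\,\Rep_\beta(\T)\ln\frac{\Rep_\beta(\T)}\beta .
\]
The same holds if $\Cost$ is defined using $\sup_DI(S;A(S))$ in place of $I_\T(A)$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:main} with $\gamma=1/4$. For the second, let
$m=\Rep_\beta(\T)$. Apply Theorem~\ref{thm:back} with $\eps=1$, $\delta=c(\beta/m)^2$ and
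$\ell=\lceil6\lambda\rceil=O(\log(1/\delta))$. The sample size $n=m\ell$ satisfies
$n\delta=O(m\sqrt\delta)=O(\sqrt c)$, which is at most $1/2$ for a small absolute constant
$c\le1$. The failure probability is at most $7\beta$ and the cost is at most $10m\ell$. By
\eqref{eq:IT} and part 4 of Theorem~\ref{thm:back}, both arguments apply to either measure
of information.
\end{proof}

\section{Separating Stability: Matching Lower Bounds}

\subsection{A Family of Hard Tasks}

Fix integers $d,N\ge1$ and reals $w,\alpha,\eta\in(0,1]$. For
$\theta\in[-1,1]^{d\times N}$, a draw from $D_\theta$ is a blank symbol with probability
$1-w$. Otherwise it is a triple $(j,a,s)$, where $(j,a)$ is uniform in $[d]\times[N]$ and
$s\in\{\pm1\}$ has mean $\alpha\theta_{ja}$. We call $j$ the \emph{group} of the triple.

An output is a list $y=(a_j,s_j)_{j\in[d]}$ with $a_j\in[N]$ and $s_j\in\{\pm1\}$, so there are
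$(2N)^d$ outputs. Let
\[
\score(y,\theta)=\sum_{j=1}^ds_j\theta_{ja_j}\in[-d,d].
\]
The task $\T(d,N,w,\alpha,\eta)$ contains $D_\theta$ whenever
$\frac1{dN}\sum_{j,a}\theta_{ja}^2\ge1-\eta$. The correct answers are those with score at
least $d/2$.

\subsection{Lower Bound for Replicable Algorithms}

\begin{lemma}\label{lem:lower}
Let $\rho\le1/100$. If a $\rho$-replicable algorithm $R$ solves $\T(d,N,w,\alpha,\eta)$ with
$m$ samples and failure probability $1/20$, then
\[
m\ge\Big(\frac\eta{4800}\Big)^2\frac{d^2N}{w\alpha^2\rho^2}.
\]
\end{lemma}
\begin{proof}
Let $b=\eta/200$. Draw the entries of $\theta$ independently, with density proportional to
$(1-t^2)^{b-1}$ on $(-1,1)$. The function $(1-t^2)^b$ vanishes at $\pm1$ and has derivative
$-2bt(1-t^2)^{b-1}$. So for every $C^1$ function $F$ on the cube, integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[(1-\theta_{ja}^2)\,\partial_{ja}F(\theta)\big]=2b\,\E[\theta_{ja}F(\theta)].
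\end{equation}
Taking $F=\theta_{ja}$ shows $\E[1-\theta_{ja}^2]\le2b$. By Markov's inequality, $D_\theta$
lies outside the task with probability at most $2b/\eta=1/100$.

Let $q_{r,y}(\theta)=\Pr_{S\sim D_\theta^m}[R(S;r)=y]$, a polynomial in $\theta$. Fix a $C^1$
function $\phi$ with $\phi=0$ on $[0,1/2]$, $\phi=1$ on $[3/4,1]$, and $0\le\phi'\le6$. For an
output $y$, let $u_y=\sum_js_j(1-\theta_{ja_j}^2)e_{ja_j}$, where the $e_{ja}$ are the standard
basis vectors. Apply \eqref{eq:stein} to $s_j\phi(q_{r,y})$ in coordinate $(j,a_j)$, sum over
$j$ and $y$, and average over $r$:
\begin{equation}\label{eq:parts}
2b\,\E_{r,\theta}\sum_y\phi(q_{r,y})\,\score(y,\theta)
=\E_{r,\theta}\sum_y\phi'(q_{r,y})\,\langle\nabla q_{r,y},u_y\rangle .
\end{equation}
Each sum has at most one nonzero term, since at most one $y$ has $q_{r,y}>1/2$.

Call $(r,\theta)$ \emph{undecided} if $\max_yq_{r,y}(\theta)<3/4$. Two runs with seed $r$ then
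disagree with probability more than $1/4$. So for every $\theta$, the pair is undecided with
probability at most $4\rho$ over $r$.

\paragraph{The left side is large.} If $D_\theta$ is in the task, the probability over $r$
that an incorrect output has $q_{r,y}\ge3/4$ is at most $\frac43\cdot\frac1{20}<0.1$. So,
except with probability $0.01+0.04+0.1=0.15$, the sum on the left is at least $d/2$. It is
always at least $-d$. Its expectation is therefore at least $0.85d/2-0.15d\ge d/4$, and the
left side of \eqref{eq:parts} is at least $bd/2$.

\paragraph{The right side is small.} Fix $\theta$, and consider the derivative of the
log-likelihood of one example in a direction $u$. It is $0$ for a blank, and
$\alpha su_{ja}/(1+\alpha s\theta_{ja})$ for $(j,a,s)$. It has mean zero, and for $u=u_y$ its
variance is
\[
\frac{w\alpha^2}{dN}\sum_{j=1}^d\frac{(1-\theta_{ja_j}^2)^2}{1-\alpha^2\theta_{ja_j}^2}
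\le\frac{w\alpha^2}N.
\]
Now $\langle\nabla q_{r,y},u_y\rangle$ is the covariance of $\one[R(S;r)=y]$ with the sum of
these derivatives over the $m$ examples. By Cauchy--Schwarz, its absolute value is at most
$\frac\alpha2\sqrt{mw/N}$. The sum on the right of \eqref{eq:parts} vanishes unless
$(r,\theta)$ is undecided. So the right side is at most
$4\rho\cdot6\cdot\frac\alpha2\sqrt{mw/N}$.

Together these give $bd/2\le12\rho\alpha\sqrt{mw/N}$, which is the claim.
\end{proof}

\subsection{Private Algorithms for the Hard Tasks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta=\beta/6$. Implicit constants below may depend on $\beta$. If an algorithm has
expected score at least $(1-3\eta)d$, then Markov's inequality applied to $d-\score$ bounds
its failure probability by $6\eta=\beta$. For part 1, assume
$n\min\{\eps^2,1\}\ge9/\eta^2$. Note that
\begin{equation}\label{eq:Lup}
\Lambda\le\min\Big\{e^\eps n\min\{\eps^2,1\},\ \frac{e^\eps\ln M}{2+\eps},\ M\Big\}.
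\end{equation}

\paragraph{Part 1, when $e^\eps<6$.} Take
\[
N=w=1,\qquad d=\big\lfloor\min\{\log_2M,\ \eps^2n,\ \eta^2n/9\}\big\rfloor\ge1,\qquad
\alpha=\frac3\eta\sqrt{\frac dn}\le1.
\]
There are $2^d\le M$ outputs. Let $T_j$ be the sum of the signs of the examples in group $j$.
Replacing one example changes $(T_j)_j$ by at most $2$ in $\ell_1$. So adding independent
Laplace noise $L_j$ of scale $2/\eps$ is $(\eps,0)$-DP~\cite{DMNS}. Output the sign $s_j$ of
$\hat\theta_j=d(T_j+L_j)/(n\alpha)$.

We have $\mathrm{Var}\,T_j\le n/d$ and $\mathrm{Var}\,L_j=8/\eps^2\le8n/d$. So $\hat\theta_j$ has
mean $\theta_{j1}$ and variance at most $9d/(n\alpha^2)=\eta^2$. Since
$s_j\theta_{j1}\ge\theta_{j1}^2-2|\hat\theta_j-\theta_{j1}|$, the expected score is at least
$(1-3\eta)d$. Lemma~\ref{lem:lower} gives
$m=\Omega(d^2/(\alpha^2\rho^2))=\Omega(nd/\rho^2)$, and $d=\Omega(\Lambda)$ by \eqref{eq:Lup}.

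\paragraph{Part 1, when $e^\eps\ge6$.} Take
\[
N=\Big\lfloor\min\Big\{\frac{e^\eps-2}4,\frac M2\Big\}\Big\rfloor\ge1,\qquad
d=\big\lfloor\min\{\eta n,\ \log_{2N}M\}\big\rfloor\ge1,\qquad
w=\frac d{\eta n},\qquad\alpha=1.
\]
There are $(2N)^d\le M$ outputs. Let $c_j$ count the examples in group $j$, and let $c_{jas}$
count those equal to $(j,a,s)$. Independently for each $j$, output the pair $(a,s)$ with
probability
\[
\frac{c_{jas}+1/(2N)}{c_j+1}.
\]
Inserting an example affects at most one group. It multiplies a numerator by a factor in
$[1,1+2N]$ and the denominator by a factor in $[1,2]$. A replacement is a deletion followed by
an insertion, so it changes the probability of any output by a factor of at most
$2(1+2N)\le e^\eps$. The algorithm is thus $(\eps,0)$-DP.

With probability $c_j/(c_j+1)$, the pair for group $j$ is copied from a random example of
that group. Otherwise it is uniform. Hence
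\[
\E[s_j\theta_{ja_j}]=\Big(1-\E\frac1{c_j+1}\Big)\frac1N\sum_a\theta_{ja}^2.
\]
As $c_j$ is binomial with mean $nw/d=1/\eta$, we have $\E[1/(c_j+1)]\le\eta$. The expected
score is at least $(1-\eta)^2d\ge(1-3\eta)d$.

Lemma~\ref{lem:lower} gives $m=\Omega(d^2N/(w\rho^2))=\Omega(ndN/\rho^2)$. If
$N=\lfloor M/2\rfloor$, then $dN=\Omega(M)$. Otherwise $N\ge e^\eps/12$ and $2N\le e^\eps$, so
$dN=\Omega(e^\eps\min\{n,\ln(M)/\eps\})$. In both cases $dN=\Omega(\Lambda)$ by
\eqref{eq:Lup}.

\paragraph{Part 2.} Take $d=w=\alpha=1$ and $N=\lfloor M/2\rfloor$. Choose one of the $n$
examples uniformly and output its pair $(a,s)$, or a fixed pair if it is blank. This is
$(0,1/n)$-DP and has expected score at least $1-\eta$. Lemma~\ref{lem:lower} gives
$m=\Omega(M/\rho^2)$.
\end{proof}

\section{Applications}

In this section $\beta$ is a sufficiently small constant. A \emph{private $n$-sample
algorithm} means one that is $(1,\frac1{2n})$-DP and has failure probability $\beta$.

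\subsection{Replicable Estimation in Any Norm}

\begin{corollary}\label{cor:norm}
Let $\theta(D)\in\mathbb{R}^d$ be any parameter of a family of distributions, and fix any norm
on $\mathbb{R}^d$. If a private $n$-sample algorithm estimates $\theta(D)$ to within $\alpha$,
then a $\rho$-replicable algorithm estimates it to within $2\alpha$, with failure probability
$O(\beta)$, using $O(n\min\{n,d\}/\rho^2)$ samples.
\end{corollary}
\begin{proof}
Let $\Y$ be a maximal $\alpha$-separated subset of $\mathbb{R}^d$; it is countable. Rounding
to a nearest point of $\Y$ preserves privacy and moves the estimate by at most $\alpha$. Let
$G_D$ be the set of points of $\Y$ within $2\alpha$ of $\theta(D)$. The open balls of radius
$\alpha/2$ around these points are disjoint and lie in a ball of radius $5\alpha/2$. So
$|G_D|\le5^d$, and Theorem~\ref{thm:intro} applies with $M=5^d$.
\end{proof}

No bound on the range of $\theta$ is needed, because Theorem~\ref{thm:intro} counts only
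correct answers.

\subsection{From Item-Level to User-Level Privacy}

Suppose each user holds $s$ i.i.d.\ examples from a common distribution. An algorithm is
\emph{user-level DP} if it is private with respect to replacing all the examples of one user.

\begin{corollary}\label{cor:user}
Let $\T$ have at most $M$ correct answers per distribution, and a private $n$-sample algorithm.
For all $s\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, a user-level $(\eps,\delta)$-DP algorithm
solves $\T$ with failure probability $O(\beta+\delta)$ using
\[
O\Big(\Big(1+\frac{n\min\{n,\log M\}}s\Big)\frac{\log(1/\delta)}\eps\Big)
\]
users.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:intro} gives a $0.01$-replicable algorithm with
$m=O(n\min\{n,\log M\})$ samples. Apply Theorem~\ref{thm:back} with
$\ell=\lceil6\lambda/\eps\rceil$, filling each block from its own set of $\lceil m/s\rceil$ users.
Each user affects only one block.
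\end{proof}

For constant $\eps$, and up to logarithmic factors, this improves on the $n/\sqrt s$ users
of~\cite[Theorem 11]{GKK} in the range $\log^2M\ll s\ll n^2$. It reaches
$O(\log(1/\delta)/\eps)$ users at $s=n\log M$, where~\cite[Section 6.1]{BGH} needs $s$ of order
$n^2$.

\subsection{Realizable Learning by Reduction}

The exponential mechanism privately learns a finite class $H$ to error $\alpha$, in the
realizable setting, from $O(\log|H|/\alpha)$ samples~\cite{KLNRS}. The quadratic reduction
turns the factor $1/\alpha$ into $1/\alpha^2$. This is why Bun et al.\ designed a separate
learner for the problem~\cite[Section 5.3]{BGH}, and it is the example behind their question.
Theorem~\ref{thm:intro} with $M=|H|$ gives $O(\log^2|H|/(\alpha\rho^2))$ samples directly. This
rate is not new: Zhang~\cite{Zha} attains it with a dedicated algorithm and proves it optimal.
Here it follows from the private learner as a black box.

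\begin{thebibliography}{99}\small

\bibitem{AS} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables.
arXiv:1903.00632v1, 2019.

\bibitem{BBEGH} K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi and M.~Hajiaghayi.
Replicable composition. arXiv:2604.10423, 2026.

\bibitem{Bla} G.~Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
arXiv:2302.08661.

\bibitem{BGH} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi,
S.~Sivakumar and J.~Sorrell. Stability is stable: Connections between replicability, privacy,
and adaptive generalization. STOC 2023. arXiv:2303.12921.

\bibitem{CLNRW} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth and Z.~S.~Wu. Adaptive learning with
robust generalization guarantees. COLT 2016.

\bibitem{DFHPRR} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

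\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity
in private data analysis. TCC 2006.

\bibitem{FLT} V.~Feldman, X.~Lyu and K.~Talwar. Lower bounds for memorization, privacy and
replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

\bibitem{GKK} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka and C.~Zhang. User-level
differential privacy with few examples per user. NeurIPS 2023. arXiv:2309.12500.

\bibitem{GKM} B.~Ghazi, R.~Kumar and P.~Manurangsi. User-level differentially private learning
via correlated sampling. NeurIPS 2021.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{HIKLY} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu and C.~Ye. Replicability in high
dimensional statistics. FOCS 2024.

\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning.
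STOC 2022.

\bibitem{KKMV} A.~Kalavasis, A.~Karbasi, S.~Moran and G.~Velegkas. Statistical
indistinguishability of learning algorithms. ICML 2023. arXiv:2305.14311.

\bibitem{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we
learn privately? \emph{SIAM J. Comput.} 40, 2011.

\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.} 18, 1990.

\bibitem{RRST} R.~Rogers, A.~Roth, A.~Smith and O.~Thakkar. Max-information, differential privacy,
and post-selection hypothesis testing. FOCS 2016.

\bibitem{SU} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection.
FOCS 2017.

\bibitem{SZ} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual
information. COLT 2020.

\bibitem{Zha} G.~Zhang. Strictly replicable realizable learning: Unknown marginals, finite-class
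interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

\end{thebibliography}
\end{document}
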